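# Predicting Subset Choices Without Knowing Which Subsets Are Corrected

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the sparse subset choice model of Benson, Kumar, and Tomkins, the utility of a basket is the sum of its item utilities, except that $k$ baskets receive arbitrary corrections. The model is judged by held-out likelihood, and the corrected baskets are chosen by heuristics. We ask how much data an efficient algorithm needs in order to predict as well as the *best* model with $k$ corrections. For baskets of size at most $r$ from a universal choice set of $n$ items, we show that $\tilde\Theta((n+kr)/\epsilon)$ observations are necessary and sufficient to come within a factor $e^{-\epsilon}$ of the best per-choice likelihood. The upper bound is attained in polynomial time, even when there are exponentially many baskets. It allows unbounded utilities, corrections of either sign, and data that do not follow the model. The lower bound holds for algorithms with unlimited time. For small baskets we also give a fast deterministic algorithm, which extends to nested choice sets.

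## 1 INTRODUCTION

Shoppers usually leave a store with several items, and some combinations are chosen more or less often than the popularity of their parts would suggest. Benson, Kumar, and Tomkins [4] describe this behavior with a multinomial logit over baskets. Utilities add over items, and the baskets in a small family $H$ receive an extra term. They report that choosing $H$ to maximize likelihood is NP-hard, select it by heuristics, and evaluate the result on held-out data.

This evaluation suggests a question. If the goal is held-out likelihood, is it necessary to find $H$ at all? More precisely, can a polynomial-time algorithm predict as well as the best $H$, using about as little data as an algorithm with unlimited time?

Correcting the frequent baskets does not settle the matter, because a useful correction may belong to a basket that is never seen. Suppose every customer buys `coffee` and one uniformly random pastry. A single negative correction on {`coffee`, `coffee`} lets the model fit this behavior arbitrarily well. Without corrections, let coffee have weight $x$ and the pastries total weight $y$. The observed baskets then have probability at most $xy/(x^2+xy+y^2/2)\le 1/(1+\sqrt2)$. The good fit also needs large utilities, and its correction cancels almost all of the uncorrected weight. In general there are exponentially many unseen baskets where such a correction could lie.

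We answer the question affirmatively. The idea is to reveal a basket through a sequence of small questions. A correction changes the probability of every basket of its size, but it changes *conditional* probabilities only along its own sequence of answers. We can therefore give the questions separate parameters and average efficiently over the locations of the exceptions.

Our results are as follows, with $n$ items, baskets of size at most $r$, and $N$ observations.

(i) For universal choice sets, one polynomial-time predictor has expected regret $O(n\log^5(nN)+kr\log n\log(nN))$ against the best model with $k$ corrections. This holds for every data sequence and every $k$ (Theorem 3.1).

(ii) The resulting sample size $\tilde O((n+kr)/\epsilon)$ is optimal up to logarithmic factors whenever $k$ is at most the square root of the number of baskets of size $r$ (Theorem 3.5). An algorithm that must output a model with $k$ corrections can need $\Omega(1/\epsilon^2)$ observations, even if it optimizes $H$ exactly (Proposition 3.6).

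(iii) For fixed $r$, a deterministic predictor comes within a factor $O(\log(\epsilon^{-1}\log n))$ of the lower bound, with $O(\epsilon^{-1}\log^2 n)$ operations per basket. It also handles nested choice sets (Theorem 4.3).

## 2 SUBSET CHOICE AND SEQUENTIAL PREDICTION

Section 2.1 recalls the model, and Section 2.2 defines the prediction problem. Throughout, $n\ge3$, $2\le r\le n$, and $N\ge2$. Logarithms are natural unless marked. Running times count operations on real numbers, and $\tilde O$ hides powers of $\log(n(k+1)/\epsilon)$.

### 2.1 Background on the sparse model

As in [4], a *basket* is a multiset of items from $[n]=\{1,\dots,n\}$. Let $\mathcal B_s$ be the set of baskets of size $s$, and let $\mathcal B=\mathcal B_1\cup\dots\cup\mathcal B_r$. Item $i$ has weight $p_i=e^{V_i}$. We write $p^S=\prod_{i\in S}p_i$, with multiplicity. For $A\subseteq[n]$, let $h_s(p_A)$ be the sum of $p^T$ over all multisets $T$ of size $s$ from $A$, with $h_0=1$.

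A sparse model has size probabilities $z_1,\dots,z_r>0$, a family $H$ of baskets of size at least two, and real corrections $W_S$. It assigns

$$
P(S)=z_{|S|}\,\frac{w_S}{\sum_{T\in\mathcal B_{|S|}}w_T},
\qquad
w_S=\begin{cases}p^S & S\notin H,\\ e^{W_S}p^S& S\in H.\end{cases}
\tag{1}
$$

Let $\mathcal M_k$ be the closure of the set of these distributions with $|H|\le k$. By continuity, it is enough to prove upper bounds against models of the form (1).

**A note on the closed form.** Theorem 3.1 of [4] states that, given $H$, the likelihood is maximized by making $p_i$ proportional to the frequency of $i$ outside $H$. This fails in general, because the normalizer depends on $p$. Take $n=3$, let $H$ contain the three repeated pairs, and observe $\{1,2\},\{1,3\},\{2,3\}$ with counts $2,2,1$. The weights $(2,1,1)$ fit exactly, while the formula gives $(4,3,3)$, which does not. The hardness reduction in [4] uses this formula. None of our proofs depends on either statement.

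### 2.2 Regret and held-out likelihood

A *predictor* sees $S_1,\dots,S_{t-1}$ and announces a distribution $Q_t$ on $\mathcal B$, which need not lie in $\mathcal M_k$. Its *regret* is

$$
R_k=\max_{P\in\mathcal M_k}\sum_{t=1}^N\log P(S_t)-\sum_{t=1}^N\log Q_t(S_t).
$$

For a distribution $\mu$ on baskets, the *excess loss* of an estimate $\hat P$ is

$$
\max_{P\in\mathcal M_k}\mathbb E_{S\sim\mu}\log P(S)-\mathbb E_{S\sim\mu}\log\hat P(S).
$$

Excess loss at most $\epsilon$ means that the geometric mean held-out likelihood, the metric of [4], is at least $e^{-\epsilon}$ times that of the best sparse model. The following conversion is standard [3].

**Observation 2.1.** *Suppose a predictor has expected regret at most $R$ on every sequence. Run it on $N$ independent draws from any $\mu$ and return $Q_t$ for a uniformly random $t$. The expected excess loss is at most $R/N$.*

Indeed, $S_t$ is independent of $Q_t$, so the claim follows by taking expectations in the regret bound for the model that is best for $\mu$.

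## 3 UNIVERSAL CHOICE SETS

In this section every basket in $\mathcal B$ is always available. Our main result is the following.

**Theorem 3.1.** *There is a randomized predictor, given only $n$, $r$, and $N$, such that for every sequence $S_1,\dots,S_N$ and every $k$,*

$$
\mathbb E R_k=O\big(n\log^5(nN)+kr\log n\log(nN)\big).
$$

*The expectation is over the predictor's coins. Each $Q_t$ can be evaluated and sampled in time polynomial in $n$ and $N$. Consequently, $\tilde O((n+kr)/\epsilon)$ observations from an arbitrary distribution suffice for expected excess loss $\epsilon$.*

Section 3.1 decomposes a basket into splits, most of which follow the uncorrected model. Section 3.2 shows that these splits lie near convex families of small dimension. Section 3.3 builds the predictor, and Section 3.4 gives lower bounds.

### 3.1 Revealing a basket by splits

Fix a balanced binary tree whose leaves are the items, and identify each node $v$ with its set of leaves. The internal nodes occupy $\lceil\log_2n\rceil$ levels. Let $s_v(S)$ be the number of elements of $S$ in $v$, with multiplicity.

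We first reveal $|S|$. We then visit the internal nodes in a fixed order, with parents before children. On reaching a node $v$ with children $v_0,v_1$, we already know $s=s_v(S)$. If $s\ge1$, we reveal the *split* $a=s_{v_0}(S)\in\{0,\dots,s\}$. These answers, at most $n$ in total, determine $S$.

The *context* of a split consists of $v$ and all earlier answers about the same basket. Given $H$, a context is *dirty* if some basket in $H$ is consistent with those answers, and *clean* otherwise.

**Observation 3.2.** *Under (1), the split in a clean context at $v$ with count $s$ has distribution*

$$
\Pr[a\mid\text{context}]=\frac{h_a(p_{v_0})\,h_{s-a}(p_{v_1})}{h_s(p_v)}.
\tag{2}
$$

*Moreover, the counts $s$ of all dirty contexts sum to at most $|H|\,r\lceil\log_2n\rceil$.*

For the first claim, the earlier answers prescribe the number of elements in each part of a partition of $[n]$, and $v$ is one of the parts. In a clean context, every consistent basket has weight $p^S$, which factors over the parts. The portion $T$ of the basket in $v$ therefore has probability $p^T/h_s(p_v)$, and summing gives (2). For the second claim, each $S\in H$ is consistent with at most one context at $v$. That context has count $s_v(S)$, and these counts sum to at most $r$ on each level.

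The second claim guides the construction. We can afford to spend about $s$ parameters on each dirty context with count $s$.

### 3.2 Approximating the clean splits

Equation (2) is a logit with scores $f(a)+g(s-a)$, where $f(a)=\log h_a(p_{v_0})$ and $g(a)=\log h_a(p_{v_1})$. There are two obstacles to learning $f$ and $g$ directly. They are unbounded, and learning all their values at all nodes would take about $nr$ parameters. The next two lemmas remove these obstacles. Set $\Lambda=r\log n+\log N$.

**Lemma 3.3.** *For every $p\in(0,\infty)^n$ there is $\tilde p\in[e^{-n\Lambda},1]^n$ such that*

$$
\frac{\tilde p^{\,T}}{h_s(\tilde p_A)}\ge e^{-1/N}\frac{p^T}{h_s(p_A)}
$$

*for every nonempty $A\subseteq[n]$, every $s\le r$, and every multiset $T$ of size $s$ from $A$.*

PROOF. Sort the numbers $\log p_i$, shrink each consecutive gap larger than $\Lambda$ to $\Lambda$, and translate so that the largest number is zero. This defines $\log\tilde p$.

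Fix $A$, and let $x$ and $\tilde x$ be $p_A$ and $\tilde p_A$ divided by their largest entries. For each $i\in A$ we have $x_i\le\tilde x_i\le1$, and either $\tilde x_i=x_i$ or $\tilde x_i\le e^{-\Lambda}$. Hence $x^T\le\tilde x^T\le x^T+e^{-\Lambda}$. There are at most $n^r$ multisets of size $s$, and $h_s(x)\ge1$. Therefore

$$
h_s(\tilde x)\le h_s(x)+1/N\le e^{1/N}h_s(x).
$$

Together with $\tilde x^T\ge x^T$, this proves the claim. □

**Lemma 3.4.** *For every $m\ge1$ there is an explicit linear space $\mathcal F_m$ of functions on $\{0,\dots,r\}$, of dimension $O(m\log r\log N)$, with the following property. For every $p\in(0,\infty)^m$, some $f\in\mathcal F_m$ satisfies $|f(a)-\log h_a(p)|\le1/N$ for all $a\le r$.*

PROOF. Divide the nonnegative integers into consecutive blocks, where the block starting at $a$ ends at $a+\lfloor a/(6m)\rfloor$. The next block starts above $(1+\frac1{6m})a$, so $O(m\log r)$ blocks cover $\{0,\dots,r\}$. Put $b_a=\binom{a+m-1}{m-1}$ and $J=\lceil\log_2N\rceil$. Let $\mathcal F_m$ be spanned by $a\mapsto\log b_a$ and the functions that are polynomials of degree at most $J$ on each block.

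Rescaling $p$ adds a linear function of $a$ to $\log h_a(p)$, so we may assume $\max_ip_i=1$. Then $h_a(p)$ is nondecreasing in $a$.

Let $y$ be uniform on the probability simplex in $\mathbb R^m$, and put $X=\sum_iy_ip_i$. Since $\min_ip_i\le X\le1$, the function $F(\zeta)=\mathbb EX^\zeta$ is entire. For exponents $a_i$ summing to $a$, the Dirichlet integral gives

$$
\mathbb E\prod_iy_i^{a_i}=\frac{(m-1)!\prod_ia_i!}{(a+m-1)!}.
$$

Expanding $X^a$ now yields $h_a(p)=b_aF(a)$.

Blocks with one point are matched exactly. Consider a longer block starting at $a$, and let $\rho=2\lfloor a/(6m)\rfloor\le a/(3m)$. By the monotonicity of $h_a(p)$,

$$
\frac{F(a-\rho)}{F(a)}\le\frac{b_a}{b_{a-\rho}}
=\prod_{i=1}^{m-1}\frac{a+i}{a-\rho+i}
\le\Big(1-\frac1{3m}\Big)^{-m}\le\frac32 .
$$

For complex $\zeta$ with $|\zeta|\le\rho$ we have $|X^\zeta-1|\le X^{-\rho}-1$. It follows that

$$
|F(a+\zeta)-F(a)|\le F(a-\rho)-F(a)\le F(a)/2.
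$$

Thus $\psi(\zeta)=\log(F(a+\zeta)/F(a))$ is analytic on this disk, with $|\psi|\le\log2<1$. By Cauchy's estimate, its $i$th Taylor coefficient has modulus at most $\rho^{-i}$. Its Taylor polynomial of degree $J$ therefore has error at most $2^{-J}\le1/N$ on $[0,\rho/2]$. The block consists of the integers $a+\zeta$ with $\zeta$ in this interval, and there

$$
\log h_{a+\zeta}(p)=\log b_{a+\zeta}+\log F(a)+\psi(\zeta).\qquad\square
$$

### 3.3 Averaging over the exceptions

**Types.** A context at $v$ with count $s$ has *type* $\tau=(v,j)$, where $2^j\le s<2^{j+1}$. Let $M=rn\Lambda+1$. Restrict $\mathcal F_{|v_0|}$ and $\mathcal F_{|v_1|}$ to $\{0,\dots,\min(r,2^{j+1}-1)\}$. Let $K_\tau$ be the set of pairs $(f,g)$ from these two restricted spaces whose values all lie in $[-M,M]$. This is a convex body, and its dimension $d_\tau\ge1$ satisfies both

$$
d_\tau\le2^{j+2}
\qquad\text{and}\qquad
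d_\tau=O(|v|\log r\log N).
\tag{3}
$$

The first bound will control the cost of the corrections, and the second the cost of the items.

A point $\theta=(f,g)\in K_\tau$ defines split probabilities $\pi_\theta(a\mid s)\propto e^{f(a)+g(s-a)}$. The function $\theta\mapsto\log\pi_\theta(a\mid s)$ is concave and is $4$-Lipschitz in the supremum norm.

**The mixture.** Number the contexts of each type in order of first appearance in the data. A basket meets each type at most once, so these numbers lie in $\{1,\dots,N\}$. Generate the following independently for each type.

1. Cut each gap between consecutive numbers in $1,\dots,N$ with probability $1/N$. This divides the contexts into *segments*.
2. Label each segment *shared* or *free* by a fair coin.
3. In a shared segment, all contexts use $\pi_\theta$ for one uniform $\theta\in K_\tau$. In a free segment, each context uses its own distribution on $\{0,\dots,s\}$, drawn uniformly from the simplex when the context first appears.

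Also draw the size distribution uniformly from its simplex. Given these choices, we can generate $N$ baskets answer by answer. Let $Q$ be the marginal law of the resulting sequence. The ideal predictor is $Q_t=Q(\cdot\mid S_1,\dots,S_{t-1})$.

To implement it we use a standard result on log-concave integration [2, 14]. Suppose a convex body $K\subset\mathbb R^d$ contains the unit ball and lies in a concentric ball of radius $R$. Suppose $\phi$ is concave and $L$-Lipschitz on $K$. Given membership and evaluation oracles, one can estimate $\int_Ke^\phi$ within a factor $e^{\pm\xi}$, with failure probability $\beta$, in time polynomial in $d,R,L,1/\xi$, and $\log(1/\beta)$.

PROOF OF THEOREM 3.1. Fix the data and a model $P$ of the form (1) with $|H|\le k$. Write $\lambda=\log(nN)$. Both $Q(S_1,\dots,S_N)$ and $\prod_tP(S_t)$ are products of one factor for the sizes and one factor for each type. We compare these factors, and call the logarithm of the ratio of $P$'s factor to $Q$'s the *cost*.

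*Free distributions.* Consider a sequence of $m\le N$ outcomes from an alphabet of size $s+1$, with counts $m_0,\dots,m_s$. Under the uniform prior on the simplex, its probability is

$$
\binom{m+s}{s}^{-1}\binom{m}{m_0,\dots,m_s}^{-1}.
$$

No fixed distribution gives the sequence more than the second factor, and $\binom{m+s}{s}\le(N+1)^s$. A free context with count $s$ therefore costs at most $s\log(N+1)$. Likewise, the sizes cost at most $r\log(N+1)$.

*Shared segments.* Consider a shared segment of type $\tau$ whose contexts are all clean. It accounts for at most $N$ answers, each of which has probability (2) under $P$. We make three replacements.

First, replace $p$ by $\tilde p$. Summing Lemma 3.3 over the multisets with a given split shows that this costs at most $1/N$ per answer.

Second, approximate $\log h_a(\tilde p_{v_0})$ and $\log h_a(\tilde p_{v_1})$ using Lemma 3.4. These functions have absolute value at most $rn\Lambda$, so the approximations form a point $\theta^*\in K_\tau$. This costs at most $4/N$ per answer.

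Third, let $\kappa=1/(8MN)$. The set $(1-\kappa)\theta^*+\kappa K_\tau$ lies in $K_\tau$ and has prior probability $\kappa^{d_\tau}$. Its points are within $1/(4N)$ of $\theta^*$, so using any of them costs at most a further $1/N$ per answer.

The segment thus costs at most $6+d_\tau\log(8MN)=O(d_\tau\lambda)$.

*One type.* Suppose that $k_\tau$ dirty contexts of type $\tau=(v,j)$ occur in the data. Put each in its own free segment, and label the remaining segments shared. There are at most $2k_\tau$ cuts and at most $k_\tau+1$ shared segments. This labeled segmentation has prior probability at least $e^{-1}N^{-2k_\tau}2^{-2k_\tau-1}$. Keeping only its term in the mixture, the cost of the type is

$$
O\big((k_\tau+1)d_\tau\lambda+k_\tau2^j\lambda\big)
=O\big((d_\tau+k_\tau2^j)\lambda\big),
$$

where the last step uses the first bound in (3).

*All types.* Observation 3.2 gives $\sum_\tau k_\tau2^j\le kr\lceil\log_2n\rceil$. Each node has $O(\log r)$ types, and the sizes $|v|$ sum to at most $n$ on each level. The second bound in (3) therefore gives

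$$
\sum_\tau d_\tau=O(n\log n\log^2r\log N)=O(n\lambda^4).
$$

Hence the ideal predictor has regret $O(n\lambda^5+kr\lambda\log n)$.

*Computation.* To predict the next split, it suffices to compute the factor of its type for each of the at most $r+1$ possible answers, and then normalize. This factor is a sum over segmentations of a product of segment weights. Dynamic programming over the position of the last cut computes it from the weights of the $O(N^2)$ possible segments.

A free segment has the closed form above. The weight of a shared segment is $\int_{K_\tau}e^\phi/\operatorname{vol}(K_\tau)$, where $\phi$ is concave and $4N$-Lipschitz. In orthonormal coordinates on its linear span, $K_\tau$ lies between the balls of radii $M$ and $M\sqrt{2r+2}$ about the origin. The integration result thus applies to both the integral and the volume.

Take $\xi=1/(4nN^2)$. Each term of the sum is positive and involves at most $2N$ estimates, so the normalized probabilities are correct within a factor $e^{\pm1/(nN)}$. Choose $\beta$ so that the estimates for a given answer all succeed with probability at least $1-(nN)^{-2}$. Finally, mix the result with the uniform distribution on answers, giving the latter weight $1/(nN)$.

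There are at most $nN$ answers, so approximation and mixing add $O(1)$ to the regret. A failure costs at most $\log(nN(r+1))$, so failures add $O(1)$ in expectation. Once the coins are fixed, these conditional probabilities define a distribution $Q_t$ on baskets that can be evaluated and sampled answer by answer. Observation 2.1 gives the last claim of the theorem. □

### 3.4 Lower bounds

We first show that unlimited computation would save only logarithmic factors, even for data generated by the model.

**Theorem 3.5.** *Let $1\le k\le|\mathcal B_r|$. For every estimator using $N$ independent observations, there is $\mu\in\mathcal M_k$ on which its expected excess loss is at least*

$$
\frac{\lfloor(n-1)/2\rfloor\log2+k\log\lfloor|\mathcal B_r|/k\rfloor}{4\max(N,n+k)}.
$$

*In particular, if $k\le|\mathcal B_r|^{1/2}$ and $\epsilon$ is below an absolute constant, then expected excess loss $\epsilon$ requires*

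$$
N=\Omega\big((n+k\log|\mathcal B_r|)/\epsilon\big)=\Omega\big((n+kr)/\epsilon\big).
$$

PROOF. Form $\lfloor(n-1)/2\rfloor$ disjoint groups of two singleton baskets each, avoiding $\{1\}$. Form $k$ further disjoint groups, each with $\lfloor|\mathcal B_r|/k\rfloor$ baskets of size $r$. Independently choose a uniform member of each group, and give it probability $\eta=1/(2\max(N,n+k))$. Give the remaining probability to $\{1\}$.

The resulting $\mu$ lies in $\mathcal M_k$: the weights $p$ match the singletons, and the $k$ chosen baskets of size $r$ receive equal weights tending to infinity. The excess loss of $\hat P$ is therefore

$$
\sum_{S\in\mathcal B}\Big[\mu(S)\log\frac{\mu(S)}{\hat P(S)}-\mu(S)+\hat P(S)\Big],
$$

and every summand is nonnegative.

Fix a group $\Gamma$. With probability at least $1-N\eta\ge1/2$, the sample contains no member of $\Gamma$. Given such a sample, the chosen member is still uniform. Let $x=\hat P(\Gamma)$. By Jensen's inequality, the conditional expected contribution of $\Gamma$ is at least

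$$
\eta\log(\eta|\Gamma|/x)-\eta+x\ge\eta\log|\Gamma|.
$$

Summing over groups proves the bound on average over $\mu$, and hence for some $\mu$. The final claim follows from $|\mathcal B_r|=\binom{n+r-1}{r}\ge\max(6,2^{r-1})$. □

The rate $1/\epsilon$ cannot be reached by estimates that lie in $\mathcal M_k$. Exact likelihood maximization over $H$ is one such method. The argument is the usual one for nonconvex classes [13].

**Proposition 3.6.** *Let $n=3$, $r=2$, and $k=1$. Every estimator with values in $\mathcal M_1$ has expected excess loss at least $1/(35\sqrt N)$ on some distribution.*

PROOF. Write $P_{ij}=P(\{i,j\})$. With one correction, there are items $i\ne j$ such that none of $\{i,i\},\{i,j\},\{j,j\}$ is corrected. Then $P_{ij}^2=P_{ii}P_{jj}$, and the existence of such a pair passes to the closure. If $y=P_{ij}$, these three baskets have total probability at least $3y$. Thus every $P\in\mathcal M_1$ satisfies

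$$
P_{11}P_{22}P_{33}\le\max_{y\ge0}\,(1-3y)y^2=4/243.
$$

Equality holds for the model $P^+\in\mathcal M_1$ with $P^+_{11}=1/3$ and $P^+_{22}=P^+_{23}=P^+_{33}=2/9$. Let $P^-$ be obtained by exchanging items 1 and 2.

Put $\delta=1/(7\sqrt N)$. Let $\mu_\pm$ give the three repeated pairs probabilities $\frac13\pm\delta,\frac13\mp\delta,\frac13$. The expected log-likelihood of $P^\pm$ under $\mu_\pm$ is $\frac13\log\frac4{243}+\delta\log\frac32$. For a single $P\in\mathcal M_1$, the expected log-likelihoods under $\mu_+$ and $\mu_-$ sum to at most $\frac23\log\frac4{243}$. Its two excess losses are therefore nonnegative and sum to at least $2\delta\log\frac32$.

Since $\mathrm{KL}(\mu_+\|\mu_-)\le24\delta^2$, Pinsker's inequality shows that the laws of the two samples have total variation distance at most $1/2$. The two expected excess losses thus sum to at least $\delta\log\frac32$, and the larger is at least $1/(35\sqrt N)$. □

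## 4 VARIABLE CHOICE SETS

The predictor above has a large polynomial running time. For small baskets, such as those of size at most five in [4], a simpler construction is faster and has a sharper guarantee. It also allows the choice sets to vary within a known chain, as when a catalog grows over time.

Number the items so that each choice set is $C=[c]$ for some $c$, announced before the prediction. Following [4], the model restricts (1) to baskets from $C$ and renormalizes $z$ over the sizes $1,\dots,\min(r,c)$. Regret is now measured against the supremum of $\sum_t\log P(S_t\mid C_t)$ over models with $|H|\le k$. Universal choice sets are the case $c=n$.

### 4.1 A larger model that can be optimized exactly

We reveal a basket by yes-or-no questions. For $s=\min(r,c),\dots,2$, ask whether $|S|=s$, stopping at the first yes. Then locate the items in nonincreasing order. The search for each item starts from the integer interval $(0,a]$, where $a=c$ for the first item and $a$ is the previous item otherwise.

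While the interval contains more than one item, divide it in two and ask whether the item is in the upper part. A *dyadic* interval $(b2^\ell,(b+1)2^\ell]$ is divided in half. Any other interval that arises has the form $(0,a]$. It is divided into $(0,a-2^\ell]$ and the dyadic interval $(a-2^\ell,a]$, where $2^\ell$ is the largest power of two dividing $a$.

Fewer than $2n$ distinct intervals are ever divided, and each search uses at most $\log_2n$ divisions of each kind. A basket therefore takes at most

$$
D=r(1+2\lfloor\log_2n\rfloor)
$$

questions.

We redefine contexts and types for these questions. The context of a size question is the number $s$. The context of an item question consists of $|S|$, the items already located, and the current interval $I$. For size questions and questions about the first item, each context is its own type. Every other context has type $(s,I)$, where $s$ counts the items not yet located. There are at most $4nr$ types.

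A *tied model with $k'$ exceptions* assigns a probability of yes to each type. Up to $k'$ contexts use probabilities of their own instead.

**Lemma 4.1.** *Every sparse model with $k$ corrections agrees, on all choice sets $[c]$, with one tied model with $kD$ exceptions.*

PROOF. The size question for $s$ is answered yes with probability $z_s/(z_1+\dots+z_s)$, whatever $c$ is. When an item context is reached, all baskets consistent with it lie in $[c]$. Its conditional probability thus depends only on the context.

Consider a context of type $(s,I)$ with at least one item located, and let $I^+$ be the upper part of $I$. If no basket in $H$ is consistent with it, the weights of the located items cancel. The probability of yes is then

$$
\frac{\sum_{i\in I^+}p_i\,h_{s-1}(p_{[i]})}{\sum_{i\in I}p_i\,h_{s-1}(p_{[i]})},
$$

which depends only on the type. For a given nonempty list of located items, the possible intervals form a binary tree. Each basket in $H$ is therefore consistent with at most $D$ contexts having such a list. Make these contexts the exceptions. □

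**Proposition 4.2.** *For any $k'$, a maximum likelihood tied model with $k'$ exceptions can be found in time polynomial in $n$ and $N$. With $k'=kD$, it has at most $4nr+kD$ probability parameters, and its likelihood is at least that of every sparse model with $k$ corrections.*

PROOF. If context $u$ has $a_u$ yes answers and $b_u$ no answers, put $\ell_u(\theta)=\theta^{a_u}(1-\theta)^{b_u}$. Given the exceptions, the likelihood is maximized by using each exception's own frequency and, for each type, the pooled frequency of its other contexts. A basket meets each type at most once, so the pooled frequency is one of $O(N^2)$ fractions.

For each type, enumerate these fractions $\theta$. For each $j$, the best $j$ exceptions are the contexts with the largest ratios $\max_{\theta'}\ell_u(\theta')/\ell_u(\theta)$, allowing $+\infty$. This gives the optimum for every type and every $j$. Dynamic programming then divides the budget, which we may cap at $ND$, among the types. Lemma 4.1 gives the last claim. □

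### 4.2 A fast predictor

**Theorem 4.3.** *For every integer $G\ge2$, there is a deterministic predictor using $O(DG)$ arithmetic and dictionary operations per basket such that, for every sequence of choice sets $[c_t]$ and baskets, and every $k$,*

$$
R_k\le(4nr+2kD)\log(G+1)+\frac{2ND}{G-1}.
$$

PROOF. Let $\Theta=\{0,1/G,\dots,1\}$. Each type independently draws a uniform value from $\Theta$. Each context independently uses the value of its type with probability $1-1/G$, and otherwise draws its own uniform value. Let $\bar\ell_u$ be the average of $\ell_u$ over $\Theta$. The marginal probability of the data is

$$
\prod_\tau\frac1{G+1}\sum_{\theta\in\Theta}\ \prod_{u\text{ of type }\tau}
\Big[\Big(1-\frac1G\Big)\ell_u(\theta)+\frac1G\,\bar\ell_u\Big].
\tag{4}
$$

We predict with the conditional distributions of (4). Unvisited contexts and types contribute factors of one. For each $\theta$, store $\ell_u(\theta)$ for every visited context and the inner product for every visited type. An answer changes one positive factor in $G+1$ of these products, so it takes $O(G)$ operations to predict and record.

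For the regret, take the tied model from Lemma 4.1. Replace each of its probabilities $\theta$ by a point $\theta'\in\Theta$ in the interval $[(1-\frac1G)\theta,(1-\frac1G)\theta+\frac1G]$. Then $\theta'\ge(1-\frac1G)\theta$ and $1-\theta'\ge(1-\frac1G)(1-\theta)$. The likelihood is thus multiplied by at least $(1-1/G)^{ND}$.

Keep only the term of (4) corresponding to this rounded model. At most $ND$ contexts are visited, so its coefficient is at least

$$
(G+1)^{-4nr}\,\big(G(G+1)\big)^{-kD}\,(1-1/G)^{ND}.
$$

Taking logarithms and using $-\log(1-1/G)\le1/(G-1)$ completes the proof. □

Fix $r$, let $\epsilon\le1/2$, and take $G=\lceil4D/\epsilon\rceil+1$. The regret per choice is then at most $\epsilon$ after

$$
O\Big(\frac{n+k\log n}{\epsilon}\,\log\frac{\log n}{\epsilon}\Big)
$$

observations. This exceeds the lower bound of Theorem 3.5 only by the last logarithm.

## 5 RELATED WORK

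The model and the likelihood criterion are due to Benson, Kumar, and Tomkins [4]. Later work on subset choice includes determinantal models [1] and assortment optimization under multi-purchase logits [11]. There are also strong learning guarantees for the single-item logit under queries [6]. We know of no earlier efficient algorithm with a near-optimal guarantee against the best choice of $H$. For fixed $H$, the model is a relative of quasi-independence in contingency tables [9], where rational formulas for the maximum likelihood estimate exist only for special patterns of excluded cells [7].

The closest general results concern online logistic regression. Online gradient descent [20] has regret of order $\sqrt N$, multiplied by the size of the utilities. Bayesian averaging [12] gives logarithmic regret. In particular, Foster et al. [8] obtain $O(d\log(BN))$ over a convex parameter set of dimension $d$ with scores bounded by $B$, and implement it by log-concave sampling. This applies here if $H$ is known. Otherwise, a direct application needs either a parameter for every basket or an average over all families $H$. Our shared segments use their method, with the volume argument of Blum and Kalai [5]. For general sparse linear regression, there is evidence that efficient estimators with sparse output cannot attain the optimal rate [19]. Hazan, Kale, and Shalev-Shwartz [10] give other problems in which predicting outside a class avoids a hard optimization over it.

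Several tools come from data compression and Bayesian statistics. Averaging over exponentially many context structures is the idea behind context-tree weighting [18], and averaging over segmentations follows Willems [17]. The prior in Section 4 is a spike-and-slab prior [15], and tied models are a form of staged tree [16]. Our contribution is the reduction of corrected subset logits to these forms, together with the two dimension bounds in (3), which give the optimal dependence $n+kr$.

## 6 DISCUSSION

For universal choice sets, the search for $H$ is not a computational obstacle to prediction. A polynomial-time algorithm matches the held-out likelihood of the best sparse model, using the optimal amount of data up to logarithmic factors. The algorithm does not return a list of corrected baskets, so it gives up some of the interpretability of the original model. We have not tested it empirically.

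Arbitrary variable choice sets remain open. Our proofs rely on clean conditional probabilities being shared across observations, and with arbitrary choice sets these probabilities change with the available items. We do not know whether regret $(n+k)\,\mathrm{poly}(r,\log(nN))$ is attainable there in polynomial time with unbounded utilities.
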